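\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{The optimal number of sampled slices\\ for Tucker decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling algorithms for Tucker decomposition replace a tensor by a few rescaled slices or fibers and decompose the sample. This paper determines how many slices are needed. Fix the order $N$, and let $\mu$ bound the entries of the target multilinear rank. We prove that every real tensor has a sample of
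$O(\min\{\mu/\epsilon^{2},(\mu/\epsilon)^{4/3}\})$
rescaled slices with two properties. A best Tucker approximation of the sample, refitted in the sampled mode, has squared error at most $1+\epsilon$ times the optimum. The sample also has the same best relative error as the tensor, up to a factor $1\pm\epsilon$. To our knowledge, the best earlier bound independent of the dimensions was $O(\mu/\epsilon^2)$. For small $\epsilon$ we prove a matching lower bound, in the worst case over tensors and ranks. It holds for the first property when $N\geq3$ and for the second when $N\geq2$. The upper bound extends to the CP and tensor train formats, with the same exponent $4/3$ and a worse dependence on the rank. The slices are found in randomized polynomial time from the SVD of one unfolding, so the gain is in sample size and not in speed. The main tool is a bound on the Gaussian width of the set of near-best Tucker approximations.
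\end{abstract}

\section{Introduction}

Tucker decomposition compresses a multiway array into a small core and one factor matrix for each mode. For large arrays it is attractive to compute the decomposition from a small part of the data. We ask how small this part can be.

Vectors, matrices and tensors are written $\mb a$, $\mb A$ and $\mc A$. All of them are real, and tensors have order $N\geq2$. We write $\times_n$ for the mode-$n$ product and $\mb A_{(n)}$ for the mode-$n$ unfolding. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The $i$th \emph{slice} of a tensor is obtained by fixing its last index to $i$, so the slices of a matrix are its columns. The letters $c$ and $C$ denote positive absolute constants, and $C_N$ denotes a constant that depends only on $N$. Their values may change from line to line.

\begin{problem}\label{pro1}
Given $\mc A\in\bb R^{I_1\times\dots\times I_N}$ and positive integers $\bm\mu=(\mu_1,\dots,\mu_N)$, minimize $\|\mc A-\mc B\|_F^2$ over all $\mc B$ with ${\rm rank}(\mb B_{(n)})\leq\mu_n$ for each $n$.
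\end{problem}

Problem \ref{pro1} is NP-hard for $N\geq3$ \cite{HL}. The T-HOSVD \cite{DDV} and the ST-HOSVD \cite{VVM} solve it within a factor $N$, and this factor is tight for both \cite{FG}. Che, Wei and Yan \cite{CWY} accelerated these methods by approximate matrix multiplication \cite{DKM}. They replace $\mb A_{(n)}\mb A_{(n)}^\top$ by $\mb A_{(n)}\mb S\mb S^\top\mb A_{(n)}^\top$, where $\mb S$ picks and rescales $T$ independently drawn columns, and they extract the factor matrix from the sample alone. For nearly optimal probabilities, their error bound contains an additive term proportional to $T^{-1/2}\|\mc A\|_F^2$. They leave open how the sample should be chosen.

We allow every possible choice, and we compare with the optimum of Problem \ref{pro1} itself. A \emph{sampling matrix of size $T$} is a matrix $\mb S\in\bb R^{I_N\times T}$ with at most one nonzero entry in each column. The \emph{sample} is $\wt{\mc A}=\mc A\times_N\mb S^\top$. Given an approximation $\wt{\mc B}$ of $\wt{\mc A}$, its \emph{lift} is obtained by projecting each slice of $\mc A$ orthogonally onto the span of the slices of $\wt{\mc B}$. This amounts to refitting the last factor matrix by least squares.

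\begin{problem}\label{pro2}
Find the least integer $T=T_N(\mu,\epsilon)$ with the following property. For every tensor $\mc A$ of order $N$ and every $\bm\mu$ with $\max_n\mu_n\leq\mu$, there are a sampling matrix of size $T$ and a best approximation of $\wt{\mc A}$ whose lift solves Problem \ref{pro1} within a factor $1+\epsilon$.
\end{problem}

Such samples are often called weak coresets; see \cite{HV} for variants of the notion. Computing an SVD from rescaled columns goes back to \cite{FKV,DKM}. Cohen \emph{et al.} \cite{CEMMP} selected $O(\mu/\epsilon^2)$ columns that preserve the error of every projection of rank $\mu$, which implies $T_N(\mu,\epsilon)=O(\mu/\epsilon^2)$. We know of no better bound that is independent of the dimensions. Recent work on such subsets treats other norms \cite{LMW}. The size $O(\mu/\epsilon)$ is known for two different tasks: one may keep linear combinations of the columns \cite{FSS,CEMMP}, or one may ask only that the selected columns span a good subspace, which is then located with the whole matrix \cite{BDM}. Carath\'eodory's theorem gives exact samples whose size is quadratic in the dimension \cite{MJF}. For tensors, fiber sampling is analyzed in \cite{DM,Sai,IPPAB}, and sketching algorithms with error $1+\epsilon$ are given in \cite{MWZ}. These works do not address the optimal size in Problem \ref{pro2}.

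Our results are as follows.
\begin{enumerate}
\item[(a)] For $N\geq3$ and all $\epsilon$ below an absolute constant, we solve Problem \ref{pro2} up to a factor that depends only on $N$ (Corollary \ref{cor:final}):
\[
T_N(\mu,\epsilon)=\Theta\big(\min\{\mu/\epsilon^2,\ (\mu/\epsilon)^{4/3}\}\big).
\]
Thus for a fixed rank the optimal rate is $T^{-3/4}$. For $N=2$ the upper bound still holds, and it is optimal if the sample must also reproduce the best relative error.
\item[(b)] For $T$ above an absolute constant, one sample attains the error $C_N\mu T^{-3/4}$ for all multilinear ranks with $\mu\leq\sqrt{T/40}$ simultaneously (Theorem \ref{thm:main}). Sampling each mode in turn gives a rescaled $T\times\dots\times T$ subtensor with the same property (Corollary \ref{cor:sub}).
\item[(c)] Under the same conditions, the error is at most $C_N\mu^{N/2}T^{-3/4}$ for any fixed format that is closed under mode products and has multilinear ranks at most $\mu$. This covers the CP, tensor train and hierarchical Tucker formats.
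\item[(d)] In the T-HOSVD and ST-HOSVD, $O(\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\})$ fibers in each mode retain the classical error bound up to a factor $1+\epsilon$ (Corollary \ref{cor:hosvd}).
\end{enumerate}
The sampling algorithm reads the whole tensor and is slower than an SVD of the unfolding. Its constants are large, and our bound on $C_N$ is not polynomial in $N$. It does not solve Problem \ref{pro1}, which remains to be solved on the sample.

The algorithm is a partial coloring walk in the style of \cite{LM}. Spectral sparsification by partial coloring is due to Reis and Rothvoss \cite{RR}, and linear constraints were added in \cite{JRT,LWZ}. Our treatment of the barrier of \cite{BSS} follows \cite{LWZ}, with a weighting as in \cite{CNW}. Sub-Gaussian selection and chaining are also used in thinning \cite{CGSDM}, and the splitting of the unfolding into a leading part and a remainder follows \cite{CEMMP}. The main new ingredient is Theorem \ref{thm:width}. It shows that, up to a distance controlled by their excess error, the near-best Tucker approximations of any tensor form a set whose Gaussian width is independent of the dimensions and linear in $\mu$.

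Section \ref{sec2} fixes the guarantee that we seek, and Section \ref{sec3} describes the algorithms. Section \ref{sec4} proves the upper bounds, Section \ref{sec5} proves the lower bounds, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Put $J=I_1\cdots I_{N-1}$. We identify $\mc A$ with the matrix $\mb A=\mb A_{(N)}^\top\in\bb R^{J\times I_N}$, whose columns $\mb a_i$ are the vectorized slices, and we do the same for other tensors. The sample is then $\mb A\mb S$. The matrix $\mb W=\mb S\mb S^\top$ is diagonal, and at most $T$ of its diagonal entries $w_i\geq0$ are nonzero.

\subsection{Tucker decomposition and other formats}

A \emph{format of rank at most $\mu$} is a nonempty class $\bb M$ of tensors of order $N$ and arbitrary sizes such that
\begin{enumerate}
\item[(i)] $\mc B\times_n\mb X\in\bb M$ for every $\mc B\in\bb M$, every $n$ and every compatible matrix $\mb X$;
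\item[(ii)] ${\rm rank}(\mb B_{(n)})\leq\mu$ for every $\mc B\in\bb M$ and every $n$.
\end{enumerate}
The \emph{Tucker format} of Problem \ref{pro1} is an example, with $\mu=\max_n\mu_n$. Other examples are the tensors of CP rank or hierarchical Tucker ranks at most $\mu$, and the tensor trains with ranks at most $\sqrt\mu$. We set
\[
\omega=\mu\ \text{ for a Tucker format},\qquad \omega=\mu^{N/2}\ \text{ for any other format}.
\]
Let $\opt(\mc A)=\inf_{\mc B\in\bb M}\|\mc A-\mc B\|_F^2$. For $\mc B\in\bb M$ of the same size as $\mc A$, the \emph{excess} is $e(\mc B)=\|\mc A-\mc B\|_F^2-\opt(\mc A)\geq0$.

\subsection{Faithful samples}

An orthogonal projection $\mb P\in\bb R^{J\times J}$ is \emph{admissible} if $\mb P=\mb B\mb B^\dag$ for some $\mc B\in\bb M$ whose first $N-1$ dimensions are those of $\mc A$. In that case ${\rm rank}(\mb P)\leq\mu$, and both $\mb P\mb A$ and $\mb P\mb A\mb S$ belong to $\bb M$ by (i). Define
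\[
f(\mb P)=\|\mb A-\mb P\mb A\|_F^2,\qquad \wt f(\mb P)=\|\mb A\mb S-\mb P\mb A\mb S\|_F^2 .
\]
The infima over admissible $\mb P$ are $f_*=\opt(\mc A)$ and $\wt f_*=\opt(\wt{\mc A})$.

\begin{definition}
The sampling matrix $\mb S$ is \emph{$\epsilon$-faithful} for $\mc A$ and $\bb M$ if every admissible $\mb P$ satisfies
\[
|\wt f(\mb P)-f(\mb P)|\leq\tfrac12\big(f(\mb P)-f_*\big)+\epsilon f_* .
\]
\end{definition}

In contrast to \cite{CEMMP}, high accuracy is required only near the optimum. This is enough to transfer both optimal values and approximate minimizers.

\begin{lemma}\label{lem:transfer}
If $\mb S$ is $\epsilon$-faithful, then $|\wt f_*-f_*|\leq\epsilon f_*$. Moreover, the lift $\mc B$ of any $\wt{\mc B}\in\bb M$ satisfies
\[
e(\mc B)\leq2\big(\|\wt{\mc A}-\wt{\mc B}\|_F^2-\wt f_*\big)+4\epsilon f_* .
\]
\end{lemma}
\begin{proof}
By definition,
\[
(1-\epsilon)f_*+\tfrac12(f-f_*)\leq\wt f\leq(1+\epsilon)f_*+\tfrac32(f-f_*).
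\]
Taking infima proves the first claim. The left inequality then gives $f-f_*\leq2(\wt f-\wt f_*)+4\epsilon f_*$. Apply this to $\mb P=\wt{\mb B}\wt{\mb B}^\dag$, for which $\mb B=\mb P\mb A$ and $\wt f(\mb P)\leq\|\wt{\mc A}-\wt{\mc B}\|_F^2$.
\end{proof}

\section{Slice sampling by a random walk}\label{sec3}

\subsection{One round of the algorithm}

We use the following subspace twice. Let $\mb F_1,\dots,\mb F_m$ be matrices of equal size, and put $\ell=\sum_i\|\mb F_i\|_F$. Fewer than $m/16$ of them have norm greater than $16\ell/m$. Restrict the map $\mb y\mapsto\sum_iy_i\mb F_i$ to the vectors that vanish at those indices. The restricted map has squared Frobenius norm at most $16\ell^2/m$, so at most $m/16$ of its singular values exceed $16\ell/m$. Removing the corresponding right singular vectors leaves a subspace $\bb L(\mb F_1,\dots,\mb F_m)\subseteq\bb R^m$ of codimension at most $m/8$, on which
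\begin{equation}\label{eq:L}
\Big\|\sum_iy_i\mb F_i\Big\|_F\leq\frac{16}{m}\Big(\sum_i\|\mb F_i\|_F\Big)\|\mb y\|_2 .
\end{equation}

Algorithm \ref{alg1} moves a point in the cube $[-1,1]^m$ until many of its coordinates equal $\pm1$, while it keeps $\sum_ix_i\mb X_i$ small.

\begin{algorithm}[htb]
\caption{Partial coloring with a barrier}\label{alg1}
\textbf{Input}: Positive semidefinite $\mb X_1,\dots,\mb X_m\in\bb R^{p\times p}$, a number $d$ and a subspace $\bb F\subseteq\bb R^m$.\\
\textbf{Output}: A vector $\mb x\in\bb F\cap[-1,1]^m$.
\begin{algorithmic}[1]
\STATE Put $\widehat{\mb X}_i=\mb X_i\oplus(-\mb X_i)$, $\overline{\mb X}_i=\mb X_i\oplus\mb X_i$ and $\bm\Sigma=\sum_i\overline{\mb X}_i+p^{-1}\mb I$.
\STATE Put $\varphi=4\sqrt{dm}$, $\delta=10^{-4}/(pm)$ and $\mb x=\mb 0$.
\WHILE{fewer than $m/8$ entries of $\mb x$ equal $\pm1$ and fewer than $2m/\delta^2$ steps have been made}
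\STATE Put $u=\sqrt{d/m}+2048\varphi\|\mb x\|_2^2/m^2$, $\mb D=(u\mb I-\sum_ix_i\widehat{\mb X}_i)^{-1}$ and $\bm\Gamma=\mb D\bm\Sigma\mb D$.
\STATE Let $\bb V$ consist of all $\mb y\in\bb F\cap\bb L\big((\bm\Gamma^{1/2}\widehat{\mb X}_i\mb D^{1/2})_{i\leq m}\big)$ such that $\mb y^\top\mb x=0$, $\sum_iy_i\tr(\bm\Gamma\widehat{\mb X}_i)=0$, and $y_i=0$ whenever $|x_i|=1$.
\STATE Draw $\bm\theta$ uniformly from the unit sphere of $\bb V$.
\STATE Take the largest $h\leq\delta$ with both $\mb x\pm h\bm\theta\in[-1,1]^m$, and replace $\mb x$ by $\mb x+h\bm\theta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{The proposed algorithm}

Fix an integer $k\geq1$. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $\mb A$, and put
\[
\tau=\sum_{j>k}\sigma_j^2,\qquad\rho=\tau/k .
\]
Let the columns of $\mb V\in\bb R^{I_N\times g}$ be the right singular vectors with $\sigma_j^2>\rho$. Write
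\[
\mb A=\mb L\mb V^\top+\mb R,\qquad\mb L=\mb A\mb V,\qquad\text{so that}\quad\mb R\mb V=\mb0,\quad\mb L^\top\mb R=\mb0,\quad\|\mb R\|_2^2\leq\rho .
\]
Let $\bm\xi_i^\top$ be the rows of $\mb V$, and let $\mb r_i$ be the columns of $\mb R$. Let $\mb b_i$ be the concatenation of $\bm\xi_i$ and $\rho^{-1/2}\mb r_i$. If $\tau=0$, then $\mb R=\mb0$ and the second block is taken to be zero. Since $\sum_j\min\{1,\sigma_j^2/\rho\}\leq2k$ when $\tau>0$, in both cases we have
\begin{equation}\label{eq:b}
\sum_i\mb b_i\mb b_i^\top\preceq\mb I,\qquad\sum_i\|\mb b_i\|_2^2\leq2k,\qquad g\leq2k,\qquad\|\mb R\|_F^2\leq2\tau .
\end{equation}

\begin{algorithm}[htb]
\caption{Selecting and rescaling slices}\label{alg2}
\textbf{Input}: A tensor $\mc A$ and positive integers $T$ and $k$.\\
\textbf{Output}: A sampling matrix $\mb S$ of size $T$.
\begin{algorithmic}[1]
\STATE Compute $\bm\xi_i$, $\mb r_i$ and $\mb b_i$ from the SVD of $\mb A$, and put $w_i=1$ for all $i$.
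\WHILE{the number $m$ of positive weights exceeds $T$ (only these indices are used below)}
\STATE Let $\bb F$ consist of all $\mb x\in\bb L\big((w_i\mb r_i\bm\xi_i^\top\mb V^\top)_i\big)$ such that
$\sum_ix_iw_i\|\mb a_i\|_2^2$, $\sum_ix_iw_i\|\bm\xi_i\|_2^2$ and $\sum_ix_iw_i\|\mb r_i\|_2^2$ vanish.
If $40k^2\leq T$, require also $\sum_ix_iw_i\bm\xi_i\bm\xi_i^\top=\mb0$.
\STATE Run Algorithm \ref{alg1} with $\mb X_i=\frac12w_i\mb b_i\mb b_i^\top$, $d=k$ and $\bb F$. Repeat it independently until at least $m/8$ entries of $\mb x$ equal $\pm1$.
\STATE Change the sign of $\mb x$ if necessary, so that at least $m/16$ entries equal $-1$. Replace $w_i$ by $w_i(1+x_i)$.
\ENDWHILE
\STATE Let $\mb S$ have the columns $\sqrt{w_i}\,\mb e_i$ for $w_i>0$, padded with zero columns.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Our main choice is $k=\lfloor\sqrt{T/40}\rfloor$. A sample of size $T$ can match about $T$ linear conditions, hence a Gram matrix of order about $\sqrt T$. The remaining squared singular values are $O(\tau/\sqrt T)$, and they are approximated with relative error $O(\sqrt{k/T})=O(T^{-1/4})$. The product of these two quantities explains the exponent $3/4$. With this choice the algorithm does not depend on the target rank or on the format.
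\end{remark}

\section{Theoretical analysis}\label{sec4}

We work in exact real arithmetic. For a bounded subset $\bb Z$ of a Euclidean space and a standard Gaussian element $\mb G$ of that space, put
\[
\gamma(\bb Z)=\bb E\sup_{\mb Z\in\bb Z}|\langle\mb Z,\mb G\rangle| .
\]

\subsection{Some necessary lemmas}

We use three standard results. Part (a) below is Talagrand's comparison inequality \cite[Corollary 8.6.3]{Ver}, applied to $\bb Z\cup(-\bb Z)$. Part (b) is the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver}. Part (c) is Gaussian concentration \cite[Chapter 1]{LT}.

\begin{lemma}\label{lem:gauss}
Let $\bb Z$ be a finite nonempty subset of a Euclidean space.
\begin{enumerate}
\item[(a)] If a random element $\mb Y$ satisfies $\bb E\exp\langle\mb Z,\mb Y\rangle\leq\exp(s^2\|\mb Z\|^2)$ for all $\mb Z$, then $\bb E\max_{\mb Z\in\bb Z}|\langle\mb Z,\mb Y\rangle|\leq Cs\gamma(\bb Z)$.
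\item[(b)] If $\Phi$ maps $\bb Z$ to a Euclidean space and $\|\mb Z-\mb Z'\|\leq\Lambda\|\Phi(\mb Z)-\Phi(\mb Z')\|$ on $\bb Z$, then $\bb E\max_{\mb Z\in\bb Z}\langle\mb Z,\mb G\rangle\leq\Lambda\gamma(\Phi(\bb Z))$.
\item[(c)] If $\|\mb Z\|\leq b$ on $\bb Z$, then $\bb P\big(\max_{\mb Z\in\bb Z}|\langle\mb Z,\mb G\rangle|>\gamma(\bb Z)+s\big)\leq\exp(-s^2/(2b^2))$ for $s>0$.
\end{enumerate}
\end{lemma}

The next lemma says that a near-best Tucker approximation is almost determined by its factor spaces, and that the dependence is Lipschitz. No gap between singular values is assumed.

\begin{lemma}\label{lem:rigid}
Let $\mc B$ and $\mc B'$ belong to a Tucker format, and let $\mb P_n$ be the orthogonal projection onto the column space of $\mb B_{(n)}$. Then
\[
\|\mc B-\mc B'\|_F^2\leq2e(\mc B)+2^{N+1}e(\mc B')+2^{2N+1}\sum_{n=1}^N\|(\mb I-\mb P_n)\mb B'_{(n)}\|_F^2 .
\]
\end{lemma}
\begin{proof}
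For $\Omega\subseteq\{1,\dots,N\}$, obtain $\mc B'_\Omega$ from $\mc B'$ by applying $\mb I-\mb P_n$ in the modes $n\in\Omega$ and $\mb P_n$ in the other modes. These tensors are mutually orthogonal and sum to $\mc B'$. Put $\beta=\|\mc B'-\mc B'_\emptyset\|_F$, so that $\beta^2\leq\sum_n\|(\mb I-\mb P_n)\mb B'_{(n)}\|_F^2$.

For a uniformly random $\mb s\in\{-1,1\}^N$, apply $\mb I+s_n(\mb I-\mb P_n)$ to $\mc B'$ in each mode $n$. The result
\[
\mc B'_{\mb s}=\sum_\Omega\Big(\prod_{n\in\Omega}(1+s_n)\Big)\mc B'_\Omega
\]
belongs to the format. Its mean is $\mc B'$, and
\[
\bb E\|\mc B'_{\mb s}-\mc B'\|_F^2=\sum_\Omega(2^{|\Omega|}-1)\|\mc B'_\Omega\|_F^2\leq(2^N-1)\beta^2 .
\]
Hence $\bb E\,e(\mc B'_{\mb s})\leq e(\mc B')+(2^N-1)\beta^2$. The excess is nonnegative, and $\mc B'_{\mb s}=\mc B'_\emptyset$ when all $s_n=-1$. Therefore
\[
e(\mc B'_\emptyset)\leq2^N\big(e(\mc B')+(2^N-1)\beta^2\big).
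\]

The tensors $\mc B$ and $\mc B'_\emptyset$ lie in the tensor product of the ranges of the $\mb P_n$, so their midpoint belongs to the Tucker format. The parallelogram law then gives $\|\mc B-\mc B'_\emptyset\|_F^2\leq2e(\mc B)+2e(\mc B'_\emptyset)$. Finally, $\|\mc B-\mc B'\|_F^2=\|\mc B-\mc B'_\emptyset\|_F^2+\beta^2$ by orthogonality.
\end{proof}

\subsection{Analyzing Algorithm \ref{alg1}}

\begin{lemma}\label{lem:walk}
Suppose that $\sum_i\mb X_i\preceq\mb I$, $\sum_i\tr\mb X_i\leq d$, $1\leq d\leq m$, $m\geq8$ and $\dim\bb F\geq3m/4$. Then Algorithm \ref{alg1} is well defined, and its output satisfies:
\begin{enumerate}
\item[(a)] $\|\sum_ix_i\mb X_i\|_2\leq8193\sqrt{d/m}$;
\item[(b)] $\bb E\exp(\mb v^\top\mb x)\leq\exp(4\|\mb v\|_2^2)$ for every $\mb v\in\bb R^m$;
\item[(c)] with probability at least $1/2$, at least $m/8$ entries of $\mb x$ equal $\pm1$.
\end{enumerate}
\end{lemma}
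\begin{proof}
At each step $\dim\bb V\geq3m/4-m/8-m/8-2\geq m/4$.

(a) We show by induction that $\mb D\succ\mb0$ and $\tr(\bm\Sigma\mb D)\leq\varphi$. This holds at $\mb x=\mb0$ because $\tr\bm\Sigma\leq2d+2\leq4d$. Assume it at $\mb x$. Since $\bm\Sigma\succeq p^{-1}\mb I$, we have $\|\mb D\|_2\leq p\varphi\leq4pm$.

From $\widehat{\mb X}_i=\overline{\mb X}_i^{1/2}(\mb I\oplus-\mb I)\overline{\mb X}_i^{1/2}$ and the Cauchy--Schwarz inequality,
\[
\sum_i\|\bm\Gamma^{1/2}\widehat{\mb X}_i\mb D^{1/2}\|_F\leq\sum_i\sqrt{\tr(\bm\Gamma\overline{\mb X}_i)\tr(\mb D\overline{\mb X}_i)}\leq\sqrt{\varphi\tr\bm\Gamma}.
\]
Let $\mb y=h\bm\theta$ and $\mb Y=\sum_iy_i\widehat{\mb X}_i$. Since $\mb y\perp\mb x$, the step increases $u$ by $\kappa=2048\varphi\|\mb y\|_2^2/m^2$. By \eqref{eq:L} and the definition of $\bb V$,
\begin{equation}\label{eq:second}
\tr(\bm\Gamma\mb Y\mb D\mb Y)\leq\frac\kappa8\tr\bm\Gamma,\qquad\tr(\bm\Gamma\mb Y)=0 .
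\end{equation}
We also have $\|\mb Y\|_2\leq\delta$, $\kappa\leq\delta$ and $\delta\|\mb D\|_2\leq1/8$. Thus $\mb E=\mb D^{1/2}(\mb Y-\kappa\mb I)\mb D^{1/2}$ has norm at most $1/4$, and the new resolvent $\mb D'=\mb D^{1/2}(\mb I-\mb E)^{-1}\mb D^{1/2}$ is positive definite. Now
\[
(\mb I-\mb E)^{-1}\preceq\mb I+\mb E+2\mb E^2,\qquad\mb E^2\preceq2\mb D^{1/2}\mb Y\mb D\mb Y\mb D^{1/2}+2\kappa^2\mb D^2,\qquad4\kappa^2\mb D^3\preceq\tfrac\kappa2\mb D^2 .
\]
These inequalities give
\[
\mb D'\preceq\mb D+\mb D\mb Y\mb D+4\mb D\mb Y\mb D\mb Y\mb D-\tfrac\kappa2\mb D^2 .
\]
By \eqref{eq:second}, $\tr(\bm\Sigma\mb D')\leq\tr(\bm\Sigma\mb D)$, which completes the induction. Positivity of $\mb D$ means that $\|\sum_ix_i\mb X_i\|_2<u$, and $\|\mb x\|_2^2\leq m$ gives $u\leq8193\sqrt{d/m}$.

(b) The step length $h$ is the same for $\bm\theta$ and $-\bm\theta$. Conditionally on the past, the standard bound for the uniform distribution on a sphere gives
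\[
\bb E\exp(\mb v^\top\mb y)=\bb E\cosh(h\mb v^\top\bm\theta)\leq\bb E\cosh(\delta\mb v^\top\bm\theta)\leq\exp\Big(\frac{\delta^2\|\mb v\|_2^2}{2\dim\bb V}\Big)\leq\exp\Big(\frac{2\delta^2\|\mb v\|_2^2}m\Big).
\]
There are at most $2m/\delta^2$ steps, so (b) follows.

(c) Call a step short if $h<\delta$. Each step adds $h^2$ to $\|\mb x\|_2^2$, so at most $m/\delta^2$ steps are not short. In a short step, at least one of $\mb x\pm h\bm\theta$ has a new entry equal to $\pm1$. By symmetry, a short step creates such an entry with conditional probability at least $1/2$. Hence the expected number of short steps is at most $2m$. Failure requires at least $m/\delta^2\geq4m$ short steps, so Markov's inequality proves (c).
\end{proof}

\subsection{Analyzing Algorithm \ref{alg2}}

For the output $\mb W=\mb S\mb S^\top$, define
\[
\mb K=\mb V^\top(\mb W-\mb I)\mb V,\qquad\mb F=\mb R(\mb W-\mb I)\mb V\mb V^\top,\qquad\mb H=\mb R(\mb W-\mb I)\mb R^\top .
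\]
Then
\begin{equation}\label{eq:gram}
\mb A(\mb W-\mb I)\mb A^\top=\mb L\mb K\mb L^\top+\mb F\mb A^\top+\mb A\mb F^\top+\mb H .
\end{equation}
Put $C_0=(64\cdot8193)^2$ and $\eta=\sqrt{C_0k/T}$.

\begin{lemma}\label{lem:sample}
Let $T\geq C_0k$. Algorithm \ref{alg2} uses, in expectation, polynomially many arithmetic operations, SVDs and random unit vectors. Its output satisfies $\|\wt{\mc A}\|_F=\|\mc A\|_F$ and
\begin{equation}\label{eq:blocks}
\|\mb K\|_2\leq\eta,\qquad\|\mb F\|_2\leq\eta\sqrt\rho,\qquad\|\mb H\|_2\leq\eta\rho,\qquad\tr\mb H=0 .
\end{equation}
If $40k^2\leq T$, then $\mb K=\mb0$. For every fixed finite set $\bb Z\subset\bb R^{J\times I_N}$,
\begin{equation}\label{eq:chain}
\bb E\max_{\mb Z\in\bb Z}|\langle\mb Z,\mb F\rangle|\leq C\frac{\sqrt{k\tau}}T\gamma(\bb Z).
\end{equation}
\end{lemma}
\begin{proof}
The matrix constraint is imposed only if $40k^2\leq T$, and it then consists of at most $g(g+1)/2\leq3k^2\leq3m/40$ equations. There are three further equations, and $m>60$, so $\dim\bb F\geq3m/4$. The constraints preserve $\sum_iw_i\|\mb a_i\|_2^2$, $\sum_iw_i\|\bm\xi_i\|_2^2$ and $\sum_iw_i\|\mb r_i\|_2^2$. This gives the assertions on $\|\wt{\mc A}\|_F$ and $\tr\mb H$, as well as $\sum_i\tr\mb X_i\leq k$. The matrix constraint gives $\mb K=\mb0$.

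Each round reduces $m$ by at least the factor $15/16$, and $m>T$ in every round. Sums over the rounds therefore satisfy
\[
\sum m^{-1/2}\leq32T^{-1/2},\qquad\sum m^{-1}\leq16/T .
\]
By Lemma \ref{lem:walk}(a), a round changes $\sum_iw_i\mb b_i\mb b_i^\top$ by at most $2\cdot8193\sqrt{k/m}$ in spectral norm. By induction, the total change is at most $\eta\leq1$. Together with \eqref{eq:b}, this also verifies $\sum_i\mb X_i\preceq\mb I$ in the next round. When $\rho>0$, the blocks of $\sum_i(w_i-1)\mb b_i\mb b_i^\top$ are $\mb K$, $\rho^{-1/2}\mb F\mb V$, its transpose, and $\rho^{-1}\mb H$. When $\rho=0$, we have $\mb F=\mb0$ and $\mb H=\mb0$. This proves \eqref{eq:blocks}. The operation count follows from Lemma \ref{lem:walk}(c), since there are $O(\log I_N)$ rounds.

A round adds $\sum_ix_i\mb F_i$ to $\mb F$, where $\mb F_i=w_i\mb r_i\bm\xi_i^\top\mb V^\top$. The preserved sums and \eqref{eq:b} give $\sum_i\|\mb F_i\|_F\leq2\sqrt{k\tau}$. By \eqref{eq:L}, the map $\mb x\mapsto\sum_ix_i\mb F_i$ has norm at most $32\sqrt{k\tau}/m$ on $\bb F$. Condition on the earlier rounds. By Lemma \ref{lem:walk}(b), the increment produced by one run of Algorithm \ref{alg1} satisfies the hypothesis of Lemma \ref{lem:gauss}(a) with $s=64\sqrt{k\tau}/m$. Repetition until success conditions on an event of probability at least $1/2$, so it at most doubles the expected maximum. The change of sign has no effect on absolute values. Summing over the rounds proves \eqref{eq:chain}.
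\end{proof}

Since $\tr\mb H=0$, equation \eqref{eq:gram} gives, for every orthogonal projection $\mb P$,
\begin{equation}\label{eq:id}
\wt f(\mb P)-f(\mb P)=\tr\big((\mb I-\mb P)\mb L\mb K\mb L^\top\big)+2\langle\mb A-\mb P\mb A,\mb F\rangle-\tr(\mb P\mb H).
\end{equation}

\begin{remark}\label{rem:pcp}
Identity \eqref{eq:id} recovers the bound $O(\mu/\epsilon^2)$ of \cite{CEMMP}. Take $k=\mu$ and ${\rm rank}(\mb P)\leq\mu$, so that $\tau\leq f(\mb P)$. The first and third terms are at most $\eta f(\mb P)$ in modulus. The second is at most $3\eta f(\mb P)$, because $\|\mb F\|_F\leq\sqrt{2k}\,\|\mb F\|_2\leq\eta\sqrt{2\tau}$. Hence $\mb S$ is $\epsilon$-faithful whenever $\epsilon\leq1/2$ and $T\geq25C_0\mu/\epsilon^2$.
\end{remark}

\subsection{The set of near-best approximations}

To improve on Remark \ref{rem:pcp}, we must control the middle term of \eqref{eq:id} for all near-best approximations at once. These approximations need not be close to one another. The following theorem shows that they nevertheless lie near a set of small Gaussian width.

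\begin{theorem}\label{thm:width}
Let $\bb M$ be a format of rank at most $\mu$, and suppose that $f_*=\opt(\mc A)>0$. For every $t\in(0,1]$ there is a finite set $\bb B\subset\bb M$ such that
\begin{enumerate}
\item[(a)] $e(\mc B')\leq f_*$ for all $\mc B'\in\bb B$, and $\gamma(\bb B-\mc A)\leq C_N\omega\sqrt{f_*}$;
\item[(b)] for every $\mc B\in\bb M$ of the same size as $\mc A$, some $\mc B'\in\bb B$ satisfies $\|\mc B-\mc B'\|_F^2\leq C_N(e(\mc B)+tf_*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Scale $\mc A$ so that $f_*=1$, and put $\bb M_1=\{\mc B\in\bb M:e(\mc B)\leq1\}$. Let $\mb U_n$ contain $\min\{\mu,I_n\}$ leading left singular vectors of $\mb A_{(n)}$, and put $\mb R_n=(\mb I-\mb U_n\mb U_n^\top)\mb A_{(n)}$. By property (ii) of a format, $\|\mb R_n\|_F\leq1$. The T-HOSVD approximation
\[
\mc O=\mc A\times_1\mb U_1\mb U_1^\top\cdots\times_N\mb U_N\mb U_N^\top
\]
satisfies $\|\mc A-\mc O\|_F^2\leq\sum_n\|\mb R_n\|_F^2\leq N$. Therefore $\|\mc B-\mc O\|_F\leq2\sqrt N$ on $\bb M_1$.

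\emph{Step 1: a set of small width for each mode.} Let $\bb K_n$ consist of all matrices $\mb U_n\mb X+\mb R_n\mb Z$ with $2\mu$ columns, where $\|\mb X\|_F\leq2\sqrt N$ and $\|\mb Z\|_2\leq1$. For a standard Gaussian $\mb G\in\bb R^{I_n\times2\mu}$,
\begin{equation}\label{eq:K}
\gamma(\bb K_n)\leq2\sqrt N\,\bb E\|\mb U_n^\top\mb G\|_F+\bb E\|\mb R_n^\top\mb G\|_*\leq2\sqrt{2N}\,\mu+2\mu\leq6\sqrt N\mu .
\end{equation}

We claim that if $\mc B\in\bb M_1$ and $\mb Z$ has $2\mu$ columns with $\|\mb Z\|_2\leq1$, then $(\mb B_{(n)}-\mb O_{(n)})\mb Z$ is within distance $\sqrt{e(\mc B)}$ of $\bb K_n$. Put $\bm\Theta=\mb B_{(n)}^\dag\mb B_{(n)}$. Then $\mb A_{(n)}\bm\Theta$ is the unfolding of $\mc B\times_n(\mb A_{(n)}\mb B_{(n)}^\dag)\in\bb M$. By Pythagoras' theorem,
\[
\|\mb B_{(n)}-\mb A_{(n)}\bm\Theta\|_F^2=\|\mc A-\mc B\|_F^2-\|\mb A_{(n)}-\mb A_{(n)}\bm\Theta\|_F^2\leq e(\mc B).
\]
Since $(\mb I-\mb U_n\mb U_n^\top)\mb O_{(n)}=\mb0$, the claim follows from
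\[
(\mb B_{(n)}-\mb O_{(n)})\mb Z=\mb U_n\big[\mb U_n^\top(\mb B_{(n)}-\mb O_{(n)})\mb Z\big]+\mb R_n\bm\Theta\mb Z+(\mb I-\mb U_n\mb U_n^\top)(\mb B_{(n)}-\mb A_{(n)}\bm\Theta)\mb Z .
\]

\emph{Step 2: coordinates.} To each $\mc B\in\bb M_1$ we assign matrices $\mb Y_n=(\mb B_{(n)}-\mb O_{(n)})\mb Z_n$, with $\mb Z_n$ as in the claim, and a tensor $\mc C\in\bb R^{2\mu\times\dots\times2\mu}$ with $\|\mc C\|_F\leq2\sqrt N$. Primes denote the objects assigned to $\mc B'$. We arrange that
\begin{equation}\label{eq:lip}
\|\mc B-\mc B'\|_F\leq C_N\Big(\sum_n\|\mb Y_n-\mb Y_n'\|_F+\|\mc C-\mc C'\|_F+\sqrt{e(\mc B)}+\sqrt{e(\mc B')}\Big).
\end{equation}
Orthonormal bases are padded with zero columns when necessary.

For a Tucker format, take $\mc C=0$. Let the first $\mu$ columns of $\mb Z_n$ be a fixed orthonormal basis of the row space of $\mb O_{(n)}$. Let the last $\mu$ columns extend it to an orthonormal basis of the sum of the row spaces of $\mb O_{(n)}$ and $\mb B_{(n)}$. Then $\mb O_{(n)}\mb Z_n$ does not depend on $\mc B$, so $\mb Y_n'-\mb Y_n=\mb B'_{(n)}\mb Z_n'-\mb B_{(n)}\mb Z_n$. With $\mb P_n$ as in Lemma \ref{lem:rigid},
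\[
\|(\mb I-\mb P_n)\mb B'_{(n)}\|_F=\|(\mb I-\mb P_n)\mb B'_{(n)}\mb Z'_n\|_F=\|(\mb I-\mb P_n)(\mb Y_n'-\mb Y_n)\|_F\leq\|\mb Y_n-\mb Y_n'\|_F .
\]
Lemma \ref{lem:rigid} now gives \eqref{eq:lip}.

For any other format, write the compact SVD $\mb B_{(n)}-\mb O_{(n)}=\mb Q_n\bm\Sigma_n\mb Z_n^\top$, padded with zeros so that $\bm\Sigma_n$ has order $2\mu$. Let $\mc C=(\mc B-\mc O)\times_1\mb Q_1^\top\cdots\times_N\mb Q_N^\top$. Then $\mb Y_n=\mb Q_n\bm\Sigma_n$, $\mb C_{(n)}\mb C_{(n)}^\top=\bm\Sigma_n^2$ and $\mc B-\mc O=\mc C\times_1\mb Q_1\cdots\times_N\mb Q_N$. Replacing the factors one at a time gives
\[
\|\mc B-\mc B'\|_F\leq\|\mc C-\mc C'\|_F+\sum_n\|(\mb Q_n-\mb Q_n')\bm\Sigma_n\|_F .
\]
The diagonal entries of $\bm\Sigma_n$ are the column norms of $\mb Y_n$, so $\|\bm\Sigma_n-\bm\Sigma_n'\|_F\leq\|\mb Y_n-\mb Y_n'\|_F$. The identity $(\mb Q_n-\mb Q_n')\bm\Sigma_n=\mb Y_n-\mb Y_n'+\mb Q_n'(\bm\Sigma_n'-\bm\Sigma_n)$ proves \eqref{eq:lip}.

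By Step 1, choose $\mb K_n\in\bb K_n$ within distance $\sqrt{e(\mc B)}$ of $\mb Y_n$, and put $\Phi(\mc B)=(\mb K_1,\dots,\mb K_N,\mc C)$. By \eqref{eq:lip}, there is a number $\Lambda$ depending only on $N$ such that
\begin{equation}\label{eq:Phi}
\|\mc B-\mc B'\|_F\leq\Lambda\Big(\|\Phi(\mc B)-\Phi(\mc B')\|+\sqrt{e(\mc B)}+\sqrt{e(\mc B')}\Big)\qquad\text{on }\bb M_1 .
\end{equation}
The component $\mc C$ contributes at most $2\sqrt N(2\mu)^{N/2}$ to the width, and nothing for a Tucker format. Thus \eqref{eq:K} gives $\gamma(\Phi(\bb M_1))\leq C_N\omega$.

\emph{Step 3: a net with varying radius.} Put $t_l=2^lt$, and run through the stages $l=0,1,\dots$ up to the first one with $t_l\geq1$. Start with $\bb B$ empty. At stage $l$, keep adding to $\bb B$ any $\mc B\in\bb M_1$ such that $e(\mc B)\leq t_l$ and $\|\Phi(\mc B)-\Phi(\mc B')\|>\sqrt{t_l}$ for all $\mc B'$ already chosen. Each stage ends, because $\Phi(\bb M_1)$ is bounded and finite-dimensional. The final set $\bb B$ is nonempty.

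Consider two chosen tensors, the later of which was added at stage $l$. Both have excess at most $t_l$, so \eqref{eq:Phi} gives $\|\mc B-\mc B'\|_F\leq3\Lambda\|\Phi(\mc B)-\Phi(\mc B')\|$. Fix $\mc B_1\in\bb B$, and let $\mc G$ be a standard Gaussian tensor. By symmetry of $\mc G$ and Lemma \ref{lem:gauss}(b),
\[
\gamma(\bb B-\mc A)\leq2\,\bb E\max_{\mc B\in\bb B}\langle\mc B-\mc B_1,\mc G\rangle+\|\mc B_1-\mc A\|_F\leq6\Lambda\gamma(\Phi(\bb M_1))+\sqrt2 .
\]
This proves (a).

For (b), let $\mc B\in\bb M_1$, and let $l$ be the first stage with $e(\mc B)\leq t_l$. Then $t_l\leq t+2e(\mc B)$. Some $\mc B'$ chosen by the end of that stage satisfies $\|\Phi(\mc B)-\Phi(\mc B')\|\leq\sqrt{t_l}$, so $\|\mc B-\mc B'\|_F\leq3\Lambda\sqrt{t_l}$. If instead $e(\mc B)>1$, then $\|\mc B-\mc B_1\|_F\leq\sqrt{1+e(\mc B)}+\sqrt2\leq3\sqrt{e(\mc B)}$.
\end{proof}

\subsection{The main upper bound}

\begin{theorem}\label{thm:main}
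Let $T\geq C_0^2$, and let $\mb S$ be obtained by applying Algorithm \ref{alg2} to $\mc A$ with $k=\lfloor\sqrt{T/40}\rfloor$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/(10N)$, the matrix $\mb S$ is $C_N\mu T^{-3/4}$-faithful simultaneously for all Tucker formats with $\mu=\max_n\mu_n\leq k$.
\item[(b)] For any fixed format of rank at most $\mu\leq k$, the matrix $\mb S$ is $C_N\mu^{N/2}T^{-3/4}$-faithful with probability at least $1-1/(10N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\sqrt T/13\leq k\leq\sqrt T$ and $T\geq C_0k$. By Lemma \ref{lem:sample},
\[
\mb K=\mb0,\qquad\|\mb F\|_2\leq C\sqrt{\tau/T},\qquad\|\mb H\|_2\leq C\tau T^{-3/4}.
\]
If $\tau=0$, then $\wt f=f$ by \eqref{eq:id}. Assume $\tau>0$. Since $\mu\leq k$, every format under consideration has $f_*\geq\tau$.

Fix a format, and let $\bb B$ be given by Theorem \ref{thm:width} with $t=1/T$. For an admissible $\mb P$, put $\mb B=\mb P\mb A$, so that $e(\mc B)=f(\mb P)-f_*$. Choose $\mc B'\in\bb B$ as in Theorem \ref{thm:width}(b). The matrix $\mb B-\mb B'$ has rank at most $2\mu$. Hence
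\[
2|\langle\mb B-\mb B',\mb F\rangle|\leq2\sqrt{2\mu}\,\|\mb B-\mb B'\|_F\|\mb F\|_2\leq C_N\sqrt{\frac{\mu\tau}T\Big(e(\mc B)+\frac{f_*}T\Big)}\leq\tfrac12e(\mc B)+C_N\frac{\mu f_*}T .
\]
Also $|\tr(\mb P\mb H)|\leq C\mu f_*T^{-3/4}$. Substituting in \eqref{eq:id}, we obtain for all admissible $\mb P$
\begin{equation}\label{eq:reduce}
|\wt f(\mb P)-f(\mb P)|\leq\tfrac12(f(\mb P)-f_*)+C_N\mu f_*T^{-3/4}+2\max_{\mc B'\in\bb B}|\langle\mb B'-\mb A,\mb F\rangle| .
\end{equation}
By \eqref{eq:chain} and Theorem \ref{thm:width}(a), the last maximum has expectation at most
\[
C_N\frac{\sqrt{k\tau}}T\,\omega\sqrt{f_*}\leq C_N\omega f_*T^{-3/4}.
\]
Markov's inequality proves (b).

For (a), let $\bb Z_{\bm\mu}=(\bb B-\mc A)/(\mu\sqrt{f_*})$, where $\bb B$, $\mu$ and $f_*$ belong to the Tucker format $\bm\mu$. Let $\bb Z$ be the union of these sets over all $\bm\mu$ with $\mu\leq k$. Each $\bb Z_{\bm\mu}$ has $\gamma(\bb Z_{\bm\mu})\leq C_N$, and its elements have norm at most $\sqrt2/\mu$. At most $\mu^N$ tuples have largest entry $\mu$. Lemma \ref{lem:gauss}(c) therefore gives
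\[
\gamma(\bb Z)\leq C_N+1+\sum_{\mu\geq1}\mu^N\int_1^\infty e^{-\mu^2s^2/4}\,ds ,
\]
which is bounded in terms of $N$ alone. By \eqref{eq:chain} and Markov's inequality, with the stated probability,
\[
\max_{\mb Z\in\bb Z}|\langle\mb Z,\mb F\rangle|\leq C_N\sqrt\tau\,T^{-3/4}.
\]
On this event the maximum in \eqref{eq:reduce} is at most $C_N\mu f_*T^{-3/4}$ for every $\bm\mu$.
\end{proof}

\begin{corollary}\label{cor:size}
For every tensor, every Tucker format with $\max_n\mu_n\leq\mu$ and every $0<\epsilon\leq1/2$, there is an $\epsilon$-faithful sampling matrix of size at most $C_N\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}$ with $\|\wt{\mc A}\|_F=\|\mc A\|_F$. Algorithm \ref{alg2} finds one with probability at least $0.9$.
\end{corollary}
\begin{proof}
If $\mu\epsilon^2>1$, the first term is the smaller one, and Remark \ref{rem:pcp} applies. Otherwise $(\mu/\epsilon)^{4/3}\geq\mu^2$, so Theorem \ref{thm:main}(a) applies once the constant is large enough.
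\end{proof}

\begin{corollary}\label{cor:sub}
Let $T$ and $k$ be as in Theorem \ref{thm:main}. Apply Algorithm \ref{alg2} to the modes in turn, each time to the current sample. This gives a rescaled subtensor $\wt{\mc A}\in\bb R^{T\times\dots\times T}$ with $\|\wt{\mc A}\|_F=\|\mc A\|_F$. With probability at least $0.9$, the following holds for all Tucker formats with $\mu\leq k$ and $\epsilon:=C_N\mu T^{-3/4}\leq1$:
\[
|\opt(\wt{\mc A})-\opt(\mc A)|\leq2^N\epsilon\opt(\mc A).
\]
Moreover, if $\wt{\mc B}$ solves Problem \ref{pro1} for $\wt{\mc A}$ within a factor $1+\zeta$, then lifting it through the modes in reverse order solves Problem \ref{pro1} for $\mc A$ within a factor $1+4^N(\zeta+2\epsilon)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(a), all $N$ samples are $\epsilon$-faithful with probability at least $0.9$. By Lemma \ref{lem:transfer}, each sampling multiplies the optimum by a number in $[1-\epsilon,1+\epsilon]$. Each lift turns a factor $1+\zeta$ into at most $1+4\zeta+4\epsilon$.
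\end{proof}

Thus one subtensor shows, up to the stated accuracy, which multilinear ranks in this range meet a prescribed tolerance. This is the information needed in the fixed-precision problem discussed at the end of \cite{CWY}.

\subsection{Related forms for the T-HOSVD and ST-HOSVD}

For matrices, the guarantee holds for every outcome of the algorithm, and it extends to all singular values.

\begin{theorem}\label{thm:matrix}
Let $N=2$, and let $T$, $k$ and $\mb S$ be as in Theorem \ref{thm:main}. Then $\mb S$ is $C\mu T^{-3/4}$-faithful for every rank $\mu\leq k$, and
\[
|\sigma_j(\mb A\mb S)^2-\sigma_j(\mb A)^2|\leq CT^{-3/4}\sum_{i>k}\sigma_i(\mb A)^2\qquad\text{for all }j .
\]
\end{theorem}
\begin{proof}
Recall that $\mb K=\mb0$, $\eta\leq1$ and $\eta\rho\leq C\tau T^{-3/4}$. Let $\bm\Pi=\mb L\mb L^\dag$, so that $(\mb I-\bm\Pi)\mb A=\mb R$ and $\bm\Pi\mb F=\mb0$.

Fix $\mb P$ of rank at most $\mu$, and put $e=f(\mb P)-f_*$ and $\mb Y=(\mb I-\bm\Pi)\mb P\mb A$. Comparison with the matrix $\bm\Pi\mb P\mb A$, which also has rank at most $\mu$, gives
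\[
e\geq\|\mb R-\mb Y\|_F^2-\|\mb R\|_F^2\geq\|\mb Y\|_F^2-2\sqrt{\mu\rho}\,\|\mb Y\|_F .
\]
Hence $\|\mb Y\|_F\leq\sqrt e+2\sqrt{\mu\rho}$. Since $\langle\mb A,\mb F\rangle=0$, identity \eqref{eq:id} yields
\[
|\wt f(\mb P)-f(\mb P)|\leq2|\langle\mb Y,\mb F\rangle|+\mu\eta\rho\leq2\eta\sqrt{\mu\rho}\,\|\mb Y\|_F+\mu\eta\rho\leq\tfrac12e+7\mu\eta\rho .
\]
As $\tau\leq f_*$, this proves the first assertion.

Put $\mb M=\mb A\mb A^\top$, $\lambda=\sigma_j^2$ and $\bm\Delta=|\mb M-\lambda\mb I|$, which commutes with $\bm\Pi$. Split a vector as $\mb x=\mb x_1+\mb x_2$ with $\mb x_1=\bm\Pi\mb x$. Then
\[
\|\mb L^\top\mb x\|_2^2\leq\mb x_1^\top\bm\Delta\mb x_1+\lambda\|\mb x_1\|_2^2,\qquad\lambda\|\mb x_2\|_2^2\leq\mb x_2^\top\bm\Delta\mb x_2+\rho\|\mb x_2\|_2^2 .
\]
By \eqref{eq:gram}, \eqref{eq:blocks} and the inequality $2ab\leq a^2+b^2$,
\begin{align*}
|\mb x^\top\mb A(\mb W-\mb I)\mb A^\top\mb x|
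&\leq2\eta\sqrt\rho\,\|\mb x_2\|_2\|\mb L^\top\mb x\|_2+\eta\rho\|\mb x_2\|_2^2\\
&\leq\eta\big(\mb x_1^\top\bm\Delta\mb x_1+\rho\|\mb x_1\|_2^2+\lambda\|\mb x_2\|_2^2+2\rho\|\mb x_2\|_2^2\big)\\
&\leq\eta\big(\mb x^\top\bm\Delta\mb x+3\rho\|\mb x\|_2^2\big).
\end{align*}
So $\mb A\mb W\mb A^\top$ lies between the matrices $\mb M\pm\eta(\bm\Delta+3\rho\mb I)$. The functions $s\mapsto s\pm\eta|s-\lambda|$ are nondecreasing, so the $j$th eigenvalues of these matrices are $\lambda\pm3\eta\rho$. Weyl's monotonicity theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor:hosvd}
Let $0<\epsilon\leq1/2$ and $\mu=\max_n\mu_n$. In each step of the T-HOSVD or ST-HOSVD, Algorithm \ref{alg2} can select at most $C\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}$ rescaled columns of the current unfolding with the following property. If each factor matrix consists of $\mu_n$ leading left singular vectors of its sample, then the resulting approximation $\widehat{\mc A}$ satisfies
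\[
\|\mc A-\widehat{\mc A}\|_F^2\leq(1+\epsilon)\sum_{n=1}^N\sum_{j>\mu_n}\sigma_j(\mb A_{(n)})^2 .
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:matrix} or Remark \ref{rem:pcp} gives an $\epsilon/4$-faithful sample of each unfolding, as in Corollary \ref{cor:size}. By Lemma \ref{lem:transfer}, the squared error of each step is within a factor $1+\epsilon$ of that of the truncated SVD. For both methods the total squared error is at most the sum of these errors \cite{DDV,VVM}. Earlier truncations do not increase the singular values of an unfolding.
\end{proof}

\section{Worst-case examples}\label{sec5}

We now show that no choice of slices and weights does better. The examples rest on a frame that cannot be sparsified accurately in the nuclear norm. The contraction argument for the nuclear norm ball is standard; compare \cite{SS}.

\begin{lemma}\label{lem:frame}
For every integer $d\geq144$ there are nonzero vectors $\mb y_1,\dots,\mb y_{d^2}\in\bb R^{2d}$ with $\sum_i\mb y_i\mb y_i^\top=\mb I$ and the following property. If at most $d^2/4$ of the numbers $w_i$ are nonzero and $t>0$, then
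\[
\Big\|\sum_iw_i\mb y_i\mb y_i^\top-t\mb I\Big\|_*\geq\frac{t\sqrt d}{150}.
\]
\end{lemma}
\begin{proof}
Let $\mb E=(s_{ab})$ be a $d\times d$ matrix of independent random signs. Comparison with a Gaussian matrix gives $\bb E\|\mb E\|_2\leq\sqrt{2\pi d}\leq3\sqrt d$. Let $\psi$ be the nearest-point map from $\bb R$ to $[-1,1]$. It is $1$-Lipschitz with $\psi(0)=0$, so the contraction principle \cite[Theorem 4.12 and its proof]{LT} allows us to remove it from a Rademacher average:
\[
\bb E\sup_{\|\mb X\|_*\leq d^{3/2}/100}\sum_{a,b}s_{ab}\psi(x_{ab})\leq\bb E\sup_{\|\mb X\|_*\leq d^{3/2}/100}\langle\mb E,\mb X\rangle\leq0.03\,d^2 .
\]
The supremum on the left is nonnegative. By Markov's inequality, we can fix $\mb E$ such that this supremum is less than $d^2/2$ and $\|\mb E\|_2\leq6\sqrt d$. If $\mb X$ agrees with $\mb E$ in at least $3d^2/4$ entries, then $\sum s_{ab}\psi(x_{ab})\geq d^2/2$. Every such $\mb X$ therefore has $\|\mb X\|_*>d^{3/2}/100$.

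Let $\mb z_{ab}$ be the concatenation of $\mb e_a$ and $s_{ab}\mb e_b$. Then
\[
\mb M=\sum_{a,b}\mb z_{ab}\mb z_{ab}^\top=\begin{pmatrix}d\mb I&\mb E\\\mb E^\top&d\mb I\end{pmatrix},\qquad\frac d2\mb I\preceq\mb M\preceq\frac{3d}2\mb I .
\]
Put $\mb y_{ab}=\mb M^{-1/2}\mb z_{ab}$. The upper right block of $\sum(1-w_{ab}/t)\mb z_{ab}\mb z_{ab}^\top$ agrees with $\mb E$ wherever $w_{ab}=0$, so this matrix has nuclear norm at least $d^{3/2}/100$. Multiplication by $\mb M^{-1/2}$ on both sides leaves a nuclear norm of at least $2/(3d)$ times as much.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\geq\mu\geq1$ be integers, and put $\epsilon_T=\min\{\sqrt{\mu/T},\,\mu T^{-3/4}\}$.
\begin{enumerate}
\item[(a)] Let $N\geq2$, and consider a Tucker format with $\mu_1=\mu_N=\mu$. There is a tensor $\mc A$ such that every nonzero sample of size $T$ satisfies
\[
\frac{\opt(\wt{\mc A})}{\|\wt{\mc A}\|_F^2}\leq(1-c\,\epsilon_T)\frac{\opt(\mc A)}{\|\mc A\|_F^2},\qquad\opt(\mc A)>0 .
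\]
\item[(b)] Let $N\geq3$ and $\bm\mu=(\mu,1,\dots,1,\mu)$. There is a tensor $\mc A$ such that, for every sample of size $T$, the lift $\mc B$ of every best approximation of $\wt{\mc A}$ satisfies
\[
\|\mc A-\mc B\|_F^2\geq(1+c\,\epsilon_T)\opt(\mc A)>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[
d=\big\lceil144\min\{T/\mu,\sqrt T\}\big\rceil,\qquad q=\lceil\mu/d\rceil,\qquad D=2dq,\qquad\beta=\frac1{1200\sqrt d}.
\]
If $T\geq\mu^2$, then $q=1$ and $144\sqrt T\leq d\leq145\sqrt T$. If $T<\mu^2$, then $144T/\mu\leq d\leq145T/\mu$ and $\mu\leq qd\leq145\mu$. In both cases
\[
D\geq2\mu,\qquad qd^2\geq8T,\qquad\mu\beta/D\geq c\,\epsilon_T .
\]

Let $\mb Y\in\bb R^{D\times qd^2}$ be block diagonal, with $q$ copies of the frame of Lemma \ref{lem:frame} as its blocks. Then $\mb Y\mb Y^\top=\mb I$. Let $\mb S\neq\mb0$ be a sampling matrix of size $T$. Let $\lambda_1\geq\dots\geq\lambda_D$ be the eigenvalues of $\mb Y\mb W\mb Y^\top$, and let $t>0$ be their mean. At least $q/2$ blocks have at most $d^2/4$ nonzero weights, so
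\[
\sum_j|\lambda_j-t|\geq\frac{qt\sqrt d}{300}=2\beta tD .
\]
The sequence $h_j=\sum_{i\leq j}(\lambda_i-t)$ is concave and vanishes at $j=0$ and $j=D$. Its maximum is $\frac12\sum_j|\lambda_j-t|\geq\beta tD$. Since $\mu\leq D/2$, concavity gives $h_\mu\geq(\mu/D)\max_jh_j$. Thus
\begin{equation}\label{eq:kyfan}
\lambda_1+\dots+\lambda_\mu\geq(1+\beta)\mu t .
\end{equation}

(a) Regard $\mb Y$ as a tensor $\mc A$ of size $D\times1\times\dots\times1\times qd^2$. Its best squared relative error is $1-\mu/D$. By \eqref{eq:kyfan}, that of the sample is at most $1-\mu/D-\mu\beta/D$.

(b) We may take $N=3$ and insert modes of size one afterwards. Define $\mb u\in\bb R^{qd^2}$ by $u_i^2=(1+\beta/2)\mu\|\mb y_i\|_2^2/D$, where $\mb y_i$ are the columns of $\mb Y$. Then
\[
\|\mb u\|_2^2=(1+\beta/2)\mu,\qquad\|\mb S^\top\mb u\|_2^2=(1+\beta/2)\mu t .
\]
Let $\mc A\in\bb R^{(D+1)\times2\times qd^2}$ be given by
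\[
\mc A(:,1,:)=\begin{pmatrix}\mb u^\top\\\mb0\end{pmatrix},\qquad\mc A(:,2,:)=\begin{pmatrix}\mb0\\\mb Y\end{pmatrix}.
\]
Fix a unit vector $(a,b)$ as the mode-$2$ factor. The largest squared norm that an approximation of $\wt{\mc A}$ with this factor can capture is the sum of the $\mu$ largest eigenvalues of $\mb S^\top(a^2\mb u\mb u^\top+b^2\mb Y^\top\mb Y)\mb S$. This sum is at most
\[
a^2(1+\beta/2)\mu t+b^2(\lambda_1+\dots+\lambda_\mu),
\]
with equality when $a=0$. By \eqref{eq:kyfan}, every best approximation of $\wt{\mc A}$ has $a=0$. Its lift has the same mode-$2$ factor, and therefore has squared error at least $\|\mb u\|_2^2+D-\mu=D+\beta\mu/2$. This bound also holds if $\mb S=\mb0$, since the lift is then zero.

The same computation without sampling shows that the optimum for $\mc A$ is attained at $b=0$ and equals $D$. The ratio is at least $1+\mu\beta/(2D)$.
\end{proof}

\begin{corollary}\label{cor:final}
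There is an absolute constant $\epsilon_0>0$ such that, for $N\geq3$, $\mu\geq1$ and $0<\epsilon\leq\epsilon_0$,
\[
c\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}\leq T_N(\mu,\epsilon)\leq C_N\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}.
\]
For every $N\geq2$, the same two bounds hold for the least sample size that always preserves the best relative error within a factor $1\pm\epsilon$.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary \ref{cor:size}, applied with $\epsilon/4$, and Lemma \ref{lem:transfer}. By Theorem \ref{thm:lower}, a size $T\geq\mu$ is insufficient whenever $c\,\epsilon_T>2\epsilon$. This is the case for $T<c\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}$ with a smaller constant $c$, and that threshold exceeds $2\mu$ when $\epsilon_0$ is small. Smaller samples are covered because zero columns are allowed in $\mb S$.
\end{proof}

\begin{remark}
The independent sampling scheme of \cite{DKM,CWY} cannot preserve the best relative error at the rate $T^{-3/4}$, whatever probabilities are used. Take $\mb A=\mb I_2$, $\mu=1$ and probabilities $p$ and $1-p$ with $0<p<1$. The weights are $w_1=X/(Tp)$ and $w_2=(T-X)/(T(1-p))$, where $X$ is binomial with variance $s^2=Tp(1-p)$. The best squared relative error of the sample is $\min\{w_1,w_2\}/(w_1+w_2)$. If it is within $c/\sqrt T\leq1/6$ of the true value $1/2$, then $0<X<T$, $w_1+w_2\leq3$ and $|X-Tp|\leq3cs$. Each value $0<X<T$ has probability at most $\min\{1/2,C/s\}$. For small $c$, the event therefore has probability at most $1/2$.
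\end{remark}

\section{Conclusions}\label{sec6}

For every fixed order $N\geq3$ and small $\epsilon$, the worst-case number of rescaled slices that determine a $(1+\epsilon)$-best Tucker approximation is of order $\min\{\mu/\epsilon^2,(\mu/\epsilon)^{4/3}\}$. The improvement over $\mu/\epsilon^2$ has two sources. The sample matches a Gram matrix of order about $\sqrt T$ exactly, and the remaining error has to be controlled only near a set of small Gaussian width.

Our lower bound for minimizers uses a mode of rank one. We have not determined the optimal size for the rank $(\mu,\dots,\mu)$ with $\mu\geq2$ when the best error need not be preserved. The same question remains open for matrices. The dependence on $N$ is also open, as is the dependence on the rank for formats other than Tucker. The main practical question is the following.

\begin{problem}
For fixed $N$, $\mu$ and $\epsilon$, can a faithful sample of the size in Corollary \ref{cor:size} be computed with small constants and at a cost comparable to that of a randomized ST-HOSVD?
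\end{problem}

\end{document}
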